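# Polynomial-Time Estimation of Overcomplete Low Separation Rank Tensors in Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A Low Separation Rank (LSR) tensor is a sum of $S$ Tucker tensors with a common core. Taki, Sarwate and Bajwa proposed this structure for the coefficient of a Generalized Linear Model (GLM) because its parameter count is linear in $S$. They left open whether an efficient algorithm can realise this saving. We answer the question for $m\times m\times m$ tensors with random factors and a nondegenerate $r\times r\times r$ core, a class that includes the ensemble of their experiments. For $r\le\sqrt m$ and $Sr\le m^{3/2}/\mathrm{polylog}(m)$, a polynomial-time algorithm attains squared error $O(Smr/n)$ in linear, logistic and Poisson regression once $n\ge Srm^{3/2}\,\mathrm{polylog}(m)$. For linear regression with Gaussian factors, this error is optimal and a low-degree lower bound matches the sample size up to logarithms. The range extends far beyond $Sr=m$, where the Tucker rank becomes full. The algorithm also allows distinct cores, so it computes overcomplete block term decompositions. It recovers the factor subspaces even when the cores together have more entries than the tensor.

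## 1 Introduction

Regression on tensor covariates requires structure when there are fewer samples than coefficients. The CP model is compact but has no interactions within a component. The Tucker model has all such interactions, but its core grows cubically with the rank. Taki et al. (2023) proposed the intermediate LSR model, which has about $3Smr+r^3$ parameters at order three. They stated a minimax lower bound proportional to this count and gave a block coordinate descent method. Tightness of the bound and guarantees for the method were left open.

The case for the model rests on whether its parameter count can be exploited efficiently. An LSR tensor has Tucker rank at most $\min\{Sr,m\}$, so Tucker methods apply, but they pay for a core with $\min\{Sr,m\}^3$ entries. Once $Sr\ge m$, they save nothing over vectorization. To do better, an algorithm must separate $S$ unknown, linearly dependent subspaces using scalar responses alone.

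### 1.1 Contributions

We prove three results, summarized here without logarithmic factors.

1. **Estimation.** If $\min\{n,m^3\}\gg S(rm^{3/2}+r^2m)$, a polynomial-time algorithm attains squared error $CS(mr+r^3)/n$ (Theorem 1). The error has no logarithmic loss. For $r\le\sqrt m$, it is of the order of the LSR parameter count divided by $n$.
2. **Decomposition.** All $3S$ factor subspaces are recovered when $\min\{n,m^3\}\gg Srm^{3/2}$, for every $r\ll m$ (Theorem 2). For example, $r=m^{0.9}$ and $S=m^{0.55}$ are allowed, although then $Sr^3\gg m^3$. In the range of Theorem 1, the terms of a given tensor are computed to any precision.
3. **Lower bounds.** Low-degree estimators explain a vanishing fraction of the signal when $n\ll Srm^{3/2}$, and no estimator improves on the error $Smr/n$ (Theorem 3).

The main idea is to represent each term by one matrix, the Perron vector of a positive map built from its core. A spectral step finds the span of these matrices. On that span, *matrix multiplication is nearly diagonal*, so $\operatorname{tr}z^3$ behaves like an orthogonally decomposable cubic form.

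### 1.2 Relation to Prior Work

Efficient Tucker regression is developed by Han et al. (2022), Tong et al. (2022) and Luo and Zhang (2024). The last paper also gives a low-degree barrier at $m^{3/2}$ samples for rank one. Table 1 compares the models.

| Fitted model | Samples | Squared error |
|---|---|---|
| Unstructured | $m^3$ | $m^3/n$ |
| Tucker of rank $\bar r=\min\{Sr,m\}$ | at least $\bar r^3$ | $(m\bar r+\bar r^3)/n$ |
| Theorem 1, $r\le\sqrt m$ | $Srm^{3/2}$ | $Smr/n$ |

*Table 1: Orders of magnitude for an LSR coefficient, without logarithms.*

For $r=1$, overcomplete algorithms up to rank about $m^{3/2}$ are known for decomposition (Ge and Ma, 2015; Ma et al., 2016) and completion (Barak and Moitra, 2016; Montanari and Sun, 2018). The closest result is that of Kivva and Potechin (2020), who solve both problems exactly for random asymmetric components. Wein (2023) gives a low-degree barrier at that rank; arXiv:2612.07768 studies rank-one decompositions beyond the spectral threshold.

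These decomposition results do not apply to blocks. A generic core has CP rank at least $r^2/3$, and its rank-one terms are confined to the same $r$-dimensional subspaces. For block terms, the basic algebraic guarantees of De Lathauwer (2008) assume factors of full column rank. Domanov and De Lathauwer (2020) relax this for terms of rank one in one mode. We know of no earlier guarantee for rank-$(r,r,r)$ terms with $r\ge2$ and $Sr$ polynomially larger than $m$.

Several ingredients are borrowed:

- Contracting two copies of the data is used by Ge and Ma, Barak and Moitra, and Montanari and Sun.
- The spectral constraint and Gaussian rounding in Step 2 follow Ma et al. (2016).
- Step 4 is higher-order orthogonal iteration (see Zhang and Xia, 2018), and Step 5 is a Gauss–Newton variant.
- The low-degree bound uses the cumulant inequality of Schramm and Wein (2022). Its diagram estimates adapt ideas from Mingo and Speicher (2012) and Gurau (2017); see also Kunisky et al. (2024).

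### 1.3 Organization

Section 2 defines the tensor models, and Section 3 states the problem and the guarantees. Section 4 gives the algorithm, Section 5 proves the lower bounds, and Section 6 concludes. All lemmas are proved in the appendix.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. Spaces of matrices carry the Frobenius inner product. For a tensor $G$, the mode-$k$ unfolding is $G_{(k)}$, and $\|G\|_{\rm inj}$ is the maximum of $G(x,y,z)$ over unit vectors. Put $[G;A_1,A_2,A_3]=G\times_1A_1\times_2A_2\times_3A_3$. The space of traceless symmetric $m\times m$ matrices is $\mathbb S$, and $A^\circ=A-(\operatorname{tr}A)I/m$.

**Definition 1 (Block term and LSR tensors).** A block term tensor is
$$T=\sum_{s=1}^ST_s,\qquad T_s=[G_s;U_{1s},U_{2s},U_{3s}],\qquad G_s\in\mathbb R^{r\times r\times r},\quad U_{ks}\in\mathbb R^{m\times r}.$$
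It is an LSR tensor if all cores are equal. We write $\mathbf U_k=[U_{k1}\cdots U_{kS}]$.

For distinct modes $j,k$ of a tensor $G$, let $G^{i}$ be its slices with rows in mode $j$ and columns in mode $k$. On symmetric matrices, define
$$\phi^G_{jk}(x)=\sum_iG^ix(G^i)^\top .$$
Let $\lambda_1(G)\ge\lambda_2(G)$ be the top singular values of $\phi^G_{12}$, with $\lambda_2=0$ if $r=1$. Let $D(G)$ be the top left singular vector, with unit Frobenius norm and nonnegative trace.

**Definition 2 (Regular cores).** The cores are $\kappa$-regular if, for all $s,t,k$,
$$\|G_s\|_{\rm inj}\le\frac\kappa r,\qquad \sigma_r(G_{s(k)})\ge\frac1{\kappa\sqrt r},\qquad \lambda_1(G_s)-\lambda_2(G_t)\ge\frac1{\kappa r},\qquad D(G_s)\succeq\frac I{\kappa\sqrt r}.$$

The last two conditions prevent a core from splitting into smaller orthogonal blocks.

**Lemma 1.** (a) For every $\gamma>0$ there is a $\kappa$ such that, for every $r$, a common core with independent $\mathcal N(0,r^{-3})$ entries is $\kappa$-regular with probability at least $1-\gamma$.

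(b) If $(G_s)$ is $\kappa$-regular and $\Sigma_{ks}$ are symmetric with $\max\|\Sigma_{ks}-I\|=o(1)$, then the cores $[G_s;\Sigma_{1s},\Sigma_{2s},\Sigma_{3s}]$ are eventually $2\kappa$-regular.

Let $\phi=\phi^G_{jk}$, and let $l$ be the third mode. Diagonalizing $x$, applying Cauchy–Schwarz, and expanding the Frobenius norm give, respectively,
$$\|\phi(x)\|\le\sqrt r\,\|G\|_{\rm inj}^2\|x\|_F,\qquad \|\phi\|\le\|G_{(j)}\|\|G_{(k)}\|,\qquad \|\phi\|_F\le\|G_{(l)}G_{(l)}^\top\|_F. \tag{1}$$
Regular cores therefore satisfy
$$\|G_{(k)}\|\le\kappa/\sqrt r,\qquad\|\phi\|\le\kappa^2/r,\qquad\|\phi\|_*\le\kappa^2\sqrt r,\qquad\|D(G)\|\le\kappa^3/\sqrt r. \tag{2}$$

## 3 Problem Statement

We observe $n$ independent pairs $(X_i,y_i)$. The entries of $X_i\in\mathbb R^{m\times m\times m}$ are independent standard normal variables. Given $X_i$, the response has density
$$\exp\{y\langle B,X_i\rangle-b(\langle B,X_i\rangle)\},\qquad B=T/\sqrt S,$$
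with respect to a base measure. Here $b(t)$ is $t^2/2$, $\log(1+e^t)$ or $e^t$. The normalization keeps $\|B\|_F$ of constant order.

**Assumption 1.** The cores are deterministic, unknown and $\kappa$-regular. The $3S$ factors are independent. They are either all *Haar* (uniform among matrices with orthonormal columns) or all *Gaussian* (independent $\mathcal N(0,1/m)$ entries). The numbers $r,S,\kappa$ are known, and $r\le m/L^{41}$, where $L=\log m$.

By Lemma 1(a), this covers the Gaussian core and Haar factors used by Taki et al., after conditioning on the core.

Throughout, $\kappa$ is fixed and $m\to\infty$. Constants $c,C$ depend only on $\kappa$ and $b$, and "w.h.p." means with probability $1-o(1)$. We count arithmetic operations. Convex programs are treated as solved exactly, since the errors of polynomial-time solvers can be absorbed in the tolerances below.

**Theorem 1.** *Suppose Assumption 1 holds and*
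$$\min\{n,m^3\}\ge S(rm^{3/2}+r^2m)L^{41}. \tag{3}$$
*A randomized algorithm running in time $\mathrm{poly}(m,n)$ returns $\widehat B$ such that, w.h.p.,*
$$\|\widehat B-B\|_F^2\le C\,\frac{S(mr+r^3)}n .$$

**Theorem 2.** *Suppose Assumption 1 holds. Let $n=\infty$ mean that $B$ itself is given.*

*(a) If $\min\{n,m^3\}\ge Srm^{3/2}L^{41}$, a randomized polynomial-time algorithm w.h.p. estimates the projectors onto the ranges of all $U_{ks}$, each with Frobenius error at most $\sqrt r/L$, up to one permutation of the terms.*

*(b) If $n=\infty$ and (3) holds, then w.h.p. all terms $T_s$ are computed, up to permutation, with error $2^{-t}$ in time $\mathrm{poly}(m,t)$.*

## 4 Estimation Problem and Algorithm

### 4.1 Roadmap

We first take Haar factors and the observation
$$Y=T+\sigma Z,$$
where $Z$ is an independent standard Gaussian tensor. Section 4.4 reduces the GLM to this model. Set
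$$\epsilon=L^{-9},\qquad\eta=L^{-40},\qquad\nu^2=\sigma^2+S/m^3,\qquad R=1+\sqrt{Sr/m},$$
and consider the conditions
$$\text{(H1)}\quad r\le\eta m,\ \ \nu^2rm^{3/2}\le\eta;\qquad\qquad\text{(H2)}\quad\nu^2r^2m\le\eta.$$

Let $\Phi_{jk}$ be the compression of $\phi^Y_{jk}$ to $\mathbb S$. Define
$$J_{ks}x=(U_{ks}xU_{ks}^\top)^\circ,\qquad D_s=D(G_s),\qquad p_s=J_{1s}D_s,\qquad Pa=\sum_sa_sp_s.$$
The matrix $p_s$ represents term $s$. Its eigenvalues are those of $D_s$ and $m-r$ zeros, all shifted down by $\operatorname{tr}D_s/m\le\sqrt r/m$. Since $\operatorname{tr}D_s^3\ge r^{-1/2}$, we obtain
$$1-\frac rm\le\|p_s\|_F^2\le1,\qquad\|p_s\|\le\frac{\kappa^3}{\sqrt r},\qquad\frac1{2\sqrt r}\le\tau_s:=\operatorname{tr}p_s^3\le\frac{\kappa^3}{\sqrt r}. \tag{4}$$

The randomness of $Y$ enters only through the next two lemmas.

**Lemma 2.** *Under (H1), the following hold w.h.p.*

- *(E1) For all $j\ne k$, $\ \|\Phi_{jk}-\sum_sJ_{js}\phi^{G_s}_{jk}J_{ks}^\top\|\le\epsilon/r$.*
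- *(E2) Fix in advance linear maps $\psi_s$ into the symmetric $r\times r$ matrices, with $\|\psi_s\|\le C$ and $\|\psi_s\|_F^2\le Cr^{3/2}$. Then $F=[J_{k1}\psi_1\cdots J_{kS}\psi_S]$ satisfies $\|F^\top F-\operatorname{diag}(\psi_s^\top\psi_s)\|\le\epsilon$.*
- *(E3) The map $\mathcal E(A)=\sum_{s\ne t}A_{st}p_sp_t$ has norm at most $\epsilon/\sqrt r$.*

We apply (E2) to the concatenation of the boundedly many families used in the proofs. It then also controls products between different families.

Let $N_s=Y-T_s$. Let $\mathcal T_s$ be the space of all derivatives of $T_s$ with respect to its core and factors. Its dimension is at most $r^3+3mr$.

**Lemma 3.** *Under (H1) and (H2), the following hold w.h.p. for all $s$ and all $\{j,k,l\}=\{1,2,3\}$.*

- *(E4) We have*
$$\|N_s\|_{\rm inj}\le\frac Cr,\qquad\|N_s\times_kU_{ks}^\top\|_{\rm inj}\le\frac\epsilon r,\qquad\|(N_s\times_jU_{js}^\top\times_kU_{ks}^\top)_{(l)}\|\le\frac\epsilon{R\sqrt r}.$$
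- *(E5) $\|\mathbf U_k\|\le C_0R$, and $\|\sum_sH_s\|_F^2=(1\pm\epsilon)\sum_s\|H_s\|_F^2$ whenever $H_s\in\mathcal T_s$.*

Lemmas 4–6 assume (H1) and (E1)–(E3). Lemmas 7–8 also assume (H2), (E4) and (E5).

### 4.2 Estimating Factor Matrices

**Step 1 (Span).** Compute the projector $\widehat\Pi$ onto the top $S$ left singular vectors of $\Phi_{12}$.

**Lemma 4.** *We have $\|P^\top P-I\|\le\epsilon$, $\|\widehat\Pi-PP^\top\|\le C_1\epsilon$ and $\|(I-\widehat\Pi)p_s\|_F\le C_1\epsilon$. Suppose $\widehat p\in\mathbb S$ and $\|\widehat p-p_s\|_F\le\gamma$, where $\gamma\ge\epsilon$. Then the projectors onto the top $r$ eigenvectors of $\widehat p$, $\Phi_{21}\widehat p$ and $\Phi_{31}\widehat p$ are within Frobenius distance $C\gamma\sqrt r$ of $U_{ks}U_{ks}^\top$ for $k=1,2,3$, respectively.*

We find the matrices $p_s$ one at a time. Suppose some estimates $\widehat p_j$ have been found and $S'$ terms remain. Put $c_0=1/(8\kappa^3)$, and define the convex set $\mathcal K\subset\mathbb S$ by
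$$\|z\|_F^2\le1,\qquad\|(I-\widehat\Pi)z\|_F^2\le(C_1\epsilon)^2,\qquad\operatorname{tr}z^4\le\kappa^6/r,\qquad\langle z,\widehat p_j\rangle\le c_0\ \text{ for all found }j.$$
A *pseudo-expectation* on $\mathcal K$ is a linear functional $\widetilde{\mathbb E}$ on polynomials in $z$ of degree at most four. It satisfies $\widetilde{\mathbb E}1=1$ and $\widetilde{\mathbb E}[gf^2]\ge0$ whenever $\deg(gf^2)\le4$ and either $g=1$ or $g\ge0$ is one of these constraints. Every probability distribution on $\mathcal K$ defines one.

**Lemma 5.** *Put $a_s=\langle z,p_s\rangle$. Every pseudo-expectation on $\mathcal K$ satisfies*
$$\Big|\widetilde{\mathbb E}\operatorname{tr}z^3-\sum_s\tau_s\widetilde{\mathbb E}a_s^3\Big|\le C\epsilon/\sqrt r.$$

**Step 2 (Separation).** Repeat the following until no terms remain.

1. Maximize $\widetilde{\mathbb E}\operatorname{tr}z^3$ subject to $\|M_{(1)}\|\le1+\epsilon$, where $M=S'\,\widetilde{\mathbb E}z^{\otimes3}$ is a symmetric 3-tensor on $\mathbb S$. This is a semidefinite program of polynomial size.
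2. Draw a standard Gaussian $g\in\mathbb S$, and let $v$ be a top unit eigenvector of $M(g,\cdot,\cdot)$. Apply the map $v\mapsto M(v,v,\cdot)$, followed by normalization, $\lceil L\rceil$ times. Project the result onto $\mathcal K$. Generate $m^{C_2}$ candidates in this way, for a large absolute constant $C_2$.
3. Keep the candidate that maximizes $\rho(z)$, the Frobenius norm of its best positive semidefinite approximation of rank at most $r$.

**Lemma 6.** *W.h.p., after relabelling, $\|\widehat p_s-p_s\|_F\le C\epsilon^{1/8}$ for every $s$.*

**Step 3 (Subspaces).** Apply Lemma 4 to each $\widehat p_s$ to obtain orthonormal bases $V_{1s},V_{2s},V_{3s}$.

**Step 4 (Orthogonal iteration).** For each $s$, update the three bases simultaneously. The new $V_{ls}$ consists of the top $r$ left singular vectors of $(Y\times_jV_{js}^\top\times_kV_{ks}^\top)_{(l)}$. Do this $\lceil CL\rceil$ times.

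**Lemma 7.** *After Step 4, for all $k,s$,*
$$\|(I-U_{ks}U_{ks}^\top)V_{ks}\|\le\frac{C\epsilon}R,\qquad\|[N_s;V_{1s}^\top,V_{2s}^\top,V_{3s}^\top]_{(k)}\|\le\frac{C\epsilon}{R\sqrt r}.$$

### 4.3 Estimating the Core Tensors

So far, each term has treated the others as noise. The last step removes this interference.

Put $\widehat G_s=[Y;V_{1s}^\top,V_{2s}^\top,V_{3s}^\top]$ and $\delta=\sqrt\epsilon/R$. For $\theta=(H_s,A_{1s},A_{2s},A_{3s})_s$, let $T_s(\theta)=[H_s;A_{1s},A_{2s},A_{3s}]$ and $T(\theta)=\sum_sT_s(\theta)$. Define the convex set $\mathcal C$ by
$$V_{ks}^\top A_{ks}=I,\quad\|A_{ks}-V_{ks}\|\le\delta,\quad\|(H_s-\widehat G_s)_{(k)}\|\le\frac\delta{\sqrt r},\quad\|[A_{k1}\cdots A_{kS}]\|\le2C_0R.$$

**Step 5 (Joint refinement).** Choose any $\theta^0\in\mathcal C$, and let $\mathcal J$ be the derivative of $T(\cdot)$ at $\theta^0$. Given a second observation $Y'$, iterate
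$$\theta^{t+1}\in\arg\min_{\theta\in\mathcal C}\|Y'-T(\theta^t)-\mathcal J(\theta-\theta^t)\|_F.$$

**Lemma 8.** *There is a subspace $\mathcal M$, not depending on $Y'$ and of dimension at most $S(r^3+3mr)$, with the following property. For every $Y'$ and every scalar $\beta$ with $|\beta-1|\le\epsilon/R$,*
$$\|T(\theta^t)-\beta T\|_F+\max_s\|T_s(\theta^t)-\beta T_s\|_F\le C\|\Pi_{\mathcal M}(Y'-\beta T)\|_F+C2^{-t}\sqrt S.$$

### 4.4 Final Algorithm and Proofs of Theorems 1 and 2

Split the sample into two halves. Let $Y$ and $Y'$ be $\sqrt S$ times the averages of $y_iX_i$ over the two halves. Run Steps 1–5 with $t=\lceil\log_2n\rceil$, put $\widehat\Theta=T(\theta^t)/\sqrt S$, and return
$$\widehat B=\arg\min_{\|B'\|_F\le2\kappa}\ \mathbb E_X\,b(\langle B',X\rangle)-\langle B',\widehat\Theta\rangle. \tag{5}$$
By rotational invariance, (5) is a one-dimensional convex problem along $\widehat\Theta$. The algorithm is run with $\kappa$ enlarged by a constant factor, as described in the proof.

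**Proof of Theorems 1 and 2.** A Gaussian factor has polar decomposition $U\Sigma$, where $U$ is Haar and independent of $\Sigma$. W.h.p., all $3S$ matrices $\Sigma$ are $I+o(1)$. We condition on them and absorb them into the cores, using Lemma 1(b). It thus suffices to treat Haar factors.

The variables $\langle T_s,T_t\rangle$, $s<t$, are centred and uncorrelated, with variances $\|G_s\|_F^2\|G_t\|_F^2/m^3$. Hence $1/(2\kappa)\le\|B\|_F\le2\kappa$ w.h.p. Gaussian integration by parts gives
$$\mathbb E[yX\mid B]=\alpha B,\qquad\alpha=\mathbb E_{\xi\sim\mathcal N(0,1)}\,b''(\|B\|_F\xi)\in[c,C].$$

Put $\bar B=B/\|B\|_F$ and $\xi_i=\langle X_i,\bar B\rangle$. The component of $X_i$ orthogonal to $B$ is independent of $(\xi_i,y_i)$. On an enlarged probability space, the sum over either half therefore has the form
$$\sum_iy_iX_i=\Big(\sum_iy_i\xi_i-\|y\|\langle Z,\bar B\rangle\Big)\bar B+\|y\|Z,$$
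where $Z$ is standard Gaussian and independent of the factors. Since $y$ has a bounded fourth moment,
$$Y=\alpha_1(T+\sigma_1Z),\qquad Y'=\alpha_2(T+\sigma_2Z'),$$
with $\alpha_i=\alpha+O_P(n^{-1/2})$ and $\sigma_i^2\le CS/n$ w.h.p. The tensor $Z'$ is also independent of $Y$.

Take $\sigma^2=CS/n$. The hypothesis of Theorem 2(a) implies (H1), and (3) also implies (H2). The proofs of Lemmas 2 and 3 bound the terms containing $Z$ separately, so their conclusions hold simultaneously for all noise levels at most $\sigma$. Multiplying $Y$ and the cores by $\alpha_1\in[c,C]$ changes only constants, including $\kappa$. Lemmas 4 and 6 now prove Theorem 2(a), because $C\epsilon^{1/8}\le1/L$ for large $m$.

For Theorem 1, apply Lemma 8 to $\alpha_1T$ with $\beta=\alpha/\alpha_1$. This is allowed w.h.p. because $n\ge m^{3/2}$ and $R\le2m^{1/4}$. Since $Z'$ is independent of $\mathcal M$, w.h.p.
$$\|\widehat\Theta-\alpha B\|_F^2\le CS(mr+r^3)/n.$$
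The function $B'\mapsto\mathbb E\,b(\langle B',X\rangle)$ has gradient $\alpha B$ at $B$. Its Hessian has eigenvalues $\mathbb E\,b''(\|B'\|_F\xi)$ and $\mathbb E\,\xi^2b''(\|B'\|_F\xi)$, which are bounded below on the ball in (5). Strong convexity gives $\|\widehat B-B\|_F\le C\|\widehat\Theta-\alpha B\|_F$.

For Theorem 2(b), use $Y=Y'=T$, $\sigma=0$ and $\beta=1$ in Lemma 8. ∎

## 5 Lower Bounds for LSR Tensor GLMs

An estimator has *degree $\ell$* if its entries are polynomials of degree at most $\ell$ in $y_1,\dots,y_n$. The coefficients may depend arbitrarily on the covariates and the cores.

**Theorem 3.** *Consider linear regression under Assumption 1 with Gaussian factors.*

*(a) If $m\le n\le cSrm^{3/2}/\ell^3$, every estimator of degree $\ell$ satisfies*
$$\mathbb E\|\widehat B-B\|_F^2\ge(1-Cn/m^3)\,\mathbb E\|B\|_F^2.$$

*(b) If (3) holds, every estimator satisfies $\|\widehat B-B\|_F^2\ge cSmr/n$ w.h.p.*

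Suppose $r\le\sqrt m$ and $2Sr\le m^{3/2}/L^{41}$. Then the loss $Cn/m^3$ in (a) is $o(1)$. For polylogarithmic $\ell$, part (a) matches the sample size of Theorem 1 up to logarithms, and part (b) matches its error up to a constant.

### 5.1 Proof of Theorem 3

A *diagram* $\pi$ consists of three perfect matchings, one per mode, on $q=d+1$ vertices. Let $t_\pi(G)$ be the number obtained by placing $G$ at every vertex and contracting along the matchings. Let $\Delta_\pi$ be the $q$-linear form on $m\times m\times m$ tensors that performs the same contraction.

**Lemma 9.** *If $\pi$ is connected, $G$ is $\kappa$-regular and $n\ge m$, then*
$$|t_\pi(G)|\le\kappa^qr^{1-q/2},\qquad\mathbb E\sum_{i_1,\dots,i_d\le n}\|\Delta_\pi(\cdot,X_{i_1},\dots,X_{i_d})\|_F^2\le(2d)^dn^dm^{3q/2}.$$

**Proof of (a).** We use Schramm and Wein (2022, Theorem 2.2 and Section 2.5). Suppose $y=\mu+w$, where $w$ is standard Gaussian and independent of $(x,\mu)$. Then every polynomial $f$ of degree at most $\ell$ satisfies
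$$\mathbb E(f(y)-x)^2\ge\mathbb Ex^2-\sum_{d=0}^\ell\frac1{d!}\sum_{i_1,\dots,i_d}\operatorname{cum}(x,\mu_{i_1},\dots,\mu_{i_d})^2.$$
They state this for $x$ a function of $\mu$. Replacing $x$ by $\mathbb E[x\mid\mu]$ gives the general case, since this changes neither the cumulants nor the correlation with $f(y)$.

Apply the inequality conditionally on the covariates, with $\mu_i=\langle B,X_i\rangle$, and sum over the entries $x$ of $B$. If $K_q$ denotes the $q$-th cumulant tensor of $B$, this gives
$$\mathbb E\|B\|_F^2-\mathbb E\|\widehat B-B\|_F^2\le\sum_{d\le\ell}\frac1{d!}\,\mathbb E\sum_{i_1,\dots,i_d}\|K_{d+1}(\cdot,X_{i_1},\dots,X_{i_d})\|_F^2. \tag{6}$$
Cumulants add over the independent terms. By Wick's formula for cumulants, $K_q=0$ for odd $q$, and for even $q$
$$K_q=S^{-q/2}m^{-3q/2}\sum_s\ \sum_{\pi\text{ connected}}t_\pi(G_s)\Delta_\pi.$$
There are at most $q^{3q/2}$ diagrams. By Lemma 9 and the triangle inequality, (6) is at most
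$$\frac n{m^3}\sum_{2\le q\le\ell+1}(Cq^3)^q\Big(\frac n{Srm^{3/2}}\Big)^{q-2}\le\frac{Cn}{m^3}\sum_{q\ge2}q^62^{-q}\le\frac{Cn}{m^3},$$
provided $c$ is small. Finally, $\mathbb E\|B\|_F^2\ge\kappa^{-2}$. ∎

**Proof of (b).** Reveal the factors in modes 2 and 3. Then $B_{(1)}=S^{-1/2}\mathbf U_1W$, where $W$ stacks the matrices $G_{s(1)}(U_{3s}\otimes U_{2s})^\top$. W.h.p., each of these has least singular value at least $c/\sqrt r$.

The projectors onto their row spaces are independent and have mean $(r/m^2)I$. Their pairwise products are bounded by the overlaps in (7) below, applied to the Haar parts of the factors. Lemma 10 therefore gives $\sigma_{Sr}(W)\ge c/\sqrt r$ w.h.p.

On this event, $B$ is conditionally Gaussian on a space of dimension $Smr$, with precision at most $CSmr$. The design restricted to this space has squared norm at most $Cn$ w.h.p., since $n\ge Smr$. The posterior is thus Gaussian with covariance at least $(c/n)I$ on that space. Anderson's inequality and the lower tail of the chi-squared distribution finish the proof. ∎

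## 6 Conclusion

For random factors and $r\le\sqrt m$, the LSR parameter count is attained in polynomial time, including deep in the overcomplete regime. The required sample size is linear in the separation rank, and the low-degree bound identifies it as $Srm^{3/2}$ up to logarithms.

The results concern order three, isotropic Gaussian covariates and regular cores. The lower bounds are proved for linear regression with Gaussian factors, and Theorem 3(a) does not exclude every polynomial-time algorithm. The running time has a large exponent, and we do not analyse block coordinate descent. For $r\gg\sqrt m$, Theorem 2 finds the subspaces, but Theorem 1 pays for $S$ separate cores. The optimal efficient rate in that range is not determined here.

## Appendix A Supporting Results

### A.1 Probabilistic Tools

Write $V\lesssim v$ if $(\mathbb E|V|^p)^{1/p}\le Cv$ whenever $p$ is a constant multiple of $L$. Such bounds can be multiplied. Each implies $V\le Cv$ with probability at least $1-m^{-10}$. All dimensions and numbers of summands below are polynomial in $m$.

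- **Rosenthal** (Chen et al., 2012, Theorem A.1). If $A_i\succeq0$ are independent and $\|A_i\|\lesssim v$, then $\|\sum A_i\|\lesssim\|\sum\mathbb EA_i\|+Lv$. The underlying inequality has $(\sum_i\mathbb E\|A_i\|^p)^{1/p}$ in place of $v$, so it can be applied conditionally and then integrated.
- **Khintchine** (Tropp, 2015, Chapter 4). For fixed $A_i$ and independent Gaussian or sign variables $g_i$,
$$\Big\|\sum g_iA_i\Big\|^2\lesssim L\max\Big\{\Big\|\sum A_iA_i^\top\Big\|,\Big\|\sum A_i^\top A_i\Big\|\Big\}.$$
- **Chevet**, with Gaussian concentration (Vershynin, 2018). Let $\Gamma$ be a standard Gaussian matrix, and let two sets have radii $a_1,a_2$ and Gaussian widths $w_1,w_2$. The supremum of $|x^\top\Gamma h|$ over these sets is $\lesssim a_1w_2+a_2w_1+\sqrt L\,a_1a_2$.

If $\Gamma$ is a Gaussian factor with Haar part $U$, then $\mathbb E[\Gamma\mid U]=\gamma U$ with $\gamma\ge1/2$. By Jensen's inequality, the factors of one mode can be replaced by Gaussian factors inside the norm of any expression linear in them, at the cost of a factor two. We call this *comparison*. In particular, for $s\ne t$,
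$$\|\mathbf U_k\|\lesssim R,\qquad\|U_{ks}^\top U_{kt}\|^2\lesssim Lr/m\le L\eta. \tag{7}$$
Khintchine, (2) and (7) give, for any fixed set of terms,
$$\Big\|\sum_{s,i}g_{si}U_{1s}G_s^iU_{2s}^\top\Big\|^2\lesssim LR^2/r. \tag{8}$$

We also use *decoupling*. A sum over $s\ne t$ equals four times the average, over a uniform subset $\mathcal I\subset[S]$, of the sum over $s\in\mathcal I$, $t\notin\mathcal I$.

**Lemma 10.** *Let $A_1,\dots,A_S$ be independent, with $\|A_s\|\le C$, $\|\sum_s\mathbb EA_sA_s^\top\|\le C\eta$, and $\|A_s^\top A_t\|^2\lesssim L\eta$ for $s\ne t$. Then the block matrix $(A_s^\top A_t\mathbf 1_{s\ne t})$ has squared norm $\lesssim L^3\eta=o(\epsilon^2)$.*

**Proof.** Let $F$ and $F'$ concatenate the $A_s$ inside and outside $\mathcal I$. By decoupling, it suffices to bound $F'^\top F$. Three applications of Rosenthal give, in turn,
$$\|F'\|^2\lesssim L,\qquad\|A_s^\top F'\|^2\lesssim\eta+L^2\eta\quad(s\in\mathcal I),\qquad\|F'^\top F\|^2\lesssim L\eta+L^3\eta.$$
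The second is conditional on $A_s$, and the third is conditional on $F'$. ∎

### A.2 Proofs of the Probabilistic Lemmas

**Proof of Lemma 2.** *(E1).* By symmetry, take $(j,k)=(1,2)$. Put $\phi[A,A'](x)=\sum_iA^ix(A'^i)^\top$. Suppose $A,A'$ are independent and the law of $A$ is invariant under sign changes of its slices. Khintchine gives
$$\mathbb E\|\phi[A,A']\|\le C\sqrt L\Big(\sum_i\mathbb E\|A^i\|^2\,\mathbb E\|A'^i\|^2\Big)^{1/2}. \tag{9}$$
For a sum $A$ of terms $T_s$, comparison and (8) give $\mathbb E\|A^i\|^2\le CLR^2/(mr)$. Also $\mathbb E\|Z^i\|^2\le Cm$.

Expand $\phi[Y,Y]$. The compression of $\phi[T_s,T_s]$ is exactly $J_{1s}\phi_{12}^{G_s}J_{2s}^\top$. Inequality (9) applies to the products of $T$ with $Z$. After decoupling, it also applies to the products with $s\ne t$.

The mean of $\phi[Z,Z]$ is $x\mapsto m(\operatorname{tr}x)I$, which vanishes on $\mathbb S$. Let $Z'$ be an independent copy and $Z_\pm=(Z\pm Z')/\sqrt2$. Then
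$$\phi[Z,Z]-\phi[Z',Z']=\phi[Z_+,Z_-]+\phi[Z_-,Z_+].$$
Jensen's inequality and (9) therefore give
$$\mathbb E\|\phi[Z,Z]-\mathbb E\phi[Z,Z]\|\le C\sqrt L\,m^{3/2}. \tag{10}$$
The total expected error is at most
$$C\sqrt{Lm}\Big(\frac{LR^2}{mr}+\sigma^2m\Big)\le\frac{CL^{3/2}(m^{-1/2}+\eta)}r=o(\epsilon/r).$$
Markov's inequality proves (E1).

*(E2).* We have
$$J_{ks}^\top J_{kt}x=U_{ks}^\top U_{kt}xU_{kt}^\top U_{ks}-(\operatorname{tr}x)I/m.$$
For $s=t$, this map is within $r/m$ of the identity. For $s\ne t$, its norm is at most $\|U_{ks}^\top U_{kt}\|^2+r/m$.

Put $A_s=J_{ks}\psi_s$. Since $\mathbb S$ is irreducible under orthogonal conjugation, $\mathbb EA_sA_s^\top$ is a scalar, and it is at most $C\|\psi_s\|_F^2/m^2$. Moreover, $Sr^{3/2}/m^2\le\eta$ by (H1). Lemma 10 applies.

*(E3).* The same irreducibility gives $\mathbb E\langle p_s,H\rangle^2\le C\|H\|_F^2/m^2$ for every fixed matrix $H$. Expanding $p_sp_t$ gives
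$$r\|p_sp_t\|_F^2\le C(\|U_{1s}^\top U_{1t}\|^2+r^2/m^2)\lesssim L\eta.$$
Also $\|\sum_tp_t^2\|\lesssim S/m+L/r$ by Rosenthal.

After decoupling, the squared norm to be bounded is $\|\sum_{s\in\mathcal I}\Omega_s\|$, where
$$\Omega_s=\sum_{t\notin\mathcal I}\operatorname{vec}(p_sp_t)\operatorname{vec}(p_sp_t)^\top.$$
Note that $\langle p_sp_t,H\rangle=\langle p_t,p_sH\rangle=\langle p_s,Hp_t\rangle$. Conditionally on $p_s$, Rosenthal gives $\|\Omega_s\|\lesssim S/(m^2r)+L^2\eta/r$. Conditionally on $(p_t)_{t\notin\mathcal I}$, it then gives
$$\Big\|\sum_{s\in\mathcal I}\Omega_s\Big\|\lesssim\frac S{m^2}\Big(\frac Sm+\frac Lr\Big)+\frac{LS}{m^2r}+\frac{L^3\eta}r\le\frac{CL^3\eta}r=o(\epsilon^2/r).\qquad∎$$

**Proof of Lemma 3.** Conditions (H1) and (H2) give $Sr^2/m^2\le\eta$ and $rR^2/m\le4\eta$.

*The injective norms in (E4).* The noise contributes $\sigma\|Z\|_{\rm inj}\lesssim\sigma\sqrt m\le\sqrt\eta/r$. For the other terms, write
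$$(T-T_s)(x,y,z)=z^\top[U_{3t}]_{t\ne s}\,h(x,y),\qquad h(x,y)=\big(G_t(U_{1t}^\top x,U_{2t}^\top y,\cdot)\big)_{t\ne s}.$$
By (8), the set of vectors $h(x,y)$ has width $\lesssim R\sqrt{L/r}$. Its radius is at most $\kappa\zeta_1\zeta_2/r$, where
$$\zeta_k=\sup_x\Big(\sum_{t\ne s}\|U_{kt}^\top x\|^4\Big)^{1/4}.$$
Suppose $x$ ranges over the unit vectors of a $d$-dimensional subspace independent of these factors. Comparison and Chevet give
$$\zeta_k\lesssim\frac{\sqrt{d+L}+(Sr^2)^{1/4}}{\sqrt m}.$$
This is $O(1)$ on $\mathbb R^m$, and $O(\eta^{1/4})$ on the range of $U_{ks}$. Comparison and Chevet in mode 3 bound the injective norm by a constant times the radius plus $m^{-1/2}$ times the width. The result is $\lesssim1/r$ in general, and $\lesssim\eta^{1/4}/r=o(\epsilon/r)$ when one mode is restricted.

*The unfolding in (E4).* Take $l=3$. The other terms contribute $[U_{3t}]_{t\ne s}H$, where $H$ stacks
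$$H_t=G_{t(3)}(U_{2t}^\top U_{2s}\otimes U_{1t}^\top U_{1s}).$$
Given the factors of term $s$, these are independent, with $\mathbb EH_t^\top H_t=\|G_t\|_F^2I/m^2$. Rosenthal and (7) give
$$\|H\|^2\lesssim(S+L^3r)/m^2,\qquad\|H\|_F^2\lesssim L^2Sr^2/m^2.$$
Comparison and Chevet bound this contribution by $C(\|H\|+\|H\|_F/\sqrt m)$ in conditional moments. The noise contributes $\sigma$ times a standard Gaussian $m\times r^2$ matrix. Hence $rR^2$ times the squared norm of the unfolding is
$$\lesssim L^3\Big(1+\frac{Sr}m\Big)\Big(\nu^2mr+\nu^2r^3+\frac{r^2}{m^2}\Big)\le CL^3\eta=o(\epsilon^2).$$
The last inequality uses $S\le\nu^2m^3$, which implies $Sr^2\nu^2\le\eta^2$ and $Sr^4\nu^2/m\le\eta^2$. A union bound over $s$ and the modes proves (E4).

*(E5).* The first claim follows from (7). For the second, apply Lemma 10 to the projectors $A_s$ onto $\mathcal T_s$. Invariance under $O(m)^3$ gives $\sum_s\mathbb EA_s\preceq S(r^3+3mr)m^{-3}I\preceq4\eta I$.

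The space $\mathcal T_s$ lies in an orthogonal sum of four product spaces. Each is restricted to the range of $U_{ks}$ in at least two modes. Two such spaces share a restricted mode, so $\|A_sA_t\|\le16\max_k\|U_{ks}^\top U_{kt}\|$. Now use (7). ∎

**Proof of Lemma 1.** (a) First let $r\to\infty$. Standard Gaussian estimates give $\|G\|_{\rm inj}\le C/r$ and $\|rG_{(k)}G_{(k)}^\top-I\|=o(1)$ in probability. By (10), with $r$ in place of $m$, the map $\phi=\phi^G_{12}$ is within $o(1/r)$ of $x\mapsto r^{-2}(\operatorname{tr}x)I$.

Thus $r\lambda_1\to1$ and $r\lambda_2\to0$, and the top right singular vector $E$ satisfies $\|E-I/\sqrt r\|_F\to0$. By (1),
$$\lambda_1D=\phi(E)=r^{-1/2}G_{(1)}G_{(1)}^\top+o(r^{-3/2})$$
in operator norm. So an absolute $\kappa$ works with probability tending to one.

For each of the finitely many remaining $r$, it suffices that $G$ is almost surely regular for some finite $\kappa$. This is clear for $r=1$. For $r\ge2$, the unfoldings almost surely have full rank. The independent matrices $G^1(G^1)^\top$ and $G^2(G^2)^\top$ almost surely have no common nontrivial invariant subspace. The completely positive map $\phi\phi^\top$, with Kraus operators $G^i(G^j)^\top$, is therefore irreducible. By Evans and Høegh-Krohn (1978), its top eigenvalue is simple and has a positive definite eigenvector.

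(b) The first two conditions change by factors $1+o(1)$. Use primes for the perturbed objects. The bilinear form of (1) gives $\|\phi'-\phi\|=o(1/r)$. Hence the gap persists and $\|E'-E\|_F=o(1)$. By the Perron–Frobenius theorem for positive maps, $E'\succeq0$. Consequently,
$$\lambda_1'D'=\phi'(E')\succeq(1-o(1))\,\Sigma_1\phi(\Sigma_2E'\Sigma_2)\Sigma_1.$$
By (1), $\phi(\Sigma_2E'\Sigma_2)=\lambda_1D+o(r^{-3/2})$ in operator norm. This gives the last condition. ∎

### A.3 Proofs of the Algorithmic Lemmas

**Proof of Lemma 4.** Applying (E2) to $\psi_s=D_s$ gives $\|P^\top P-I\|\le\epsilon$.

By the singular value decomposition, write $r\phi_{12}^{G_s}=\psi_s\psi_s'^\top$, where $\psi_s^\top\psi_s=\psi_s'^\top\psi_s'=\Lambda_s$ is diagonal. By (2), these maps qualify for (E2). Let $F,F'$ be the corresponding concatenations. Then $r\Phi_{12}=FF'^\top+O(\epsilon)$, so
$$r^2\Phi_{12}\Phi_{12}^\top=F\operatorname{diag}(\Lambda_s)F^\top+O(\epsilon)=P\operatorname{diag}\big(r^2\lambda_1(G_s)^2\big)P^\top+H+O(\epsilon).$$
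Here $H\succeq0$ collects the remaining singular vectors. By (E2),
$$\|H\|\le\max_sr^2\lambda_2(G_s)^2+C\epsilon,\qquad\|HP\|\le C\epsilon.$$
Up to $O(\epsilon)$, the operator is thus block diagonal with respect to the range of $P$, with a constant gap between the blocks. The Davis–Kahan theorem gives the claims about $\widehat\Pi$.

The same factorization of $r\phi^{G_s}_{k1}$, together with (E1) and (E2), gives $\|r\Phi_{k1}\|\le C$ and
$$\|r\Phi_{k1}\widehat p-J_{ks}(r\phi_{k1}^{G_s}D_s)\|_F\le C\gamma.$$
By positivity, $r\phi^{G_s}_{k1}D_s\succeq\kappa^{-1}\sqrt r\,G_{s(k)}G_{s(k)}^\top\succeq\kappa^{-3}r^{-1/2}I$. Each of the three target matrices therefore has the required top eigenspace, with eigengap at least $c/\sqrt r$. The Frobenius form of Davis–Kahan (Yu et al., 2015) finishes the proof. ∎

**Proof of Lemma 5.** For vector-valued polynomials of degree at most two, put $|f|=(\widetilde{\mathbb E}\|f\|_F^2)^{1/2}$. This seminorm satisfies Cauchy–Schwarz and $|Af|\le\|A\||f|$. The first constraint gives $|z|\le1$ and $|z\otimes z|\le1$.

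Let $a=P^\top z$, $x=Pa$ and $e=z-x$. By Lemma 4, $|a|\le2$, $|aa^\top|\le2$ and $|e|\le C\epsilon$.

Let $Q$ have columns
$$(p_s^2)^\circ=J_{1s}\big(D_s^2-2m^{-1}(\operatorname{tr}D_s)D_s\big).$$
The argument of $J_{1s}$ has Frobenius norm at most $C/\sqrt r$. Thus (E2) gives $\|Q\|\le C/\sqrt r$ and $\|P^\top Q-\operatorname{diag}(\tau_s)\|\le C\epsilon/\sqrt r$. Now
$$x^2=Q(a_s^2)_s+\frac{\sum_sa_s^2\|p_s\|_F^2}m\,I+\mathcal E(aa^\top).$$
The middle term has seminorm at most $|aa^\top|/\sqrt m$, and it is orthogonal to $x$. With (E3), this yields
$$|x^2|\le C/\sqrt r,\qquad\Big|\widetilde{\mathbb E}\operatorname{tr}x^3-\sum_s\tau_s\widetilde{\mathbb E}a_s^3\Big|\le C\epsilon/\sqrt r.$$

The third constraint gives $|z^2|\le C/\sqrt r$. Hence $|zx|^2=\widetilde{\mathbb E}\langle z^2,x^2\rangle\le C/r$. Finally,
$$\operatorname{tr}z^3-\operatorname{tr}x^3=\langle e,z^2+zx+x^2\rangle,$$
whose pseudo-expectation has absolute value at most $C\epsilon/\sqrt r$. ∎

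**Proof of Lemma 6.** Assume inductively that the estimates found so far are within $c_0/2$ of distinct matrices $p_j$. By (4) and Lemma 4, every remaining $p_s$ lies in $\mathcal K$.

*The program detects a remaining term.* The Gram matrices of $(p_s)$ and $(p_s\otimes p_s)$ have norm at most $1+\epsilon$. For the latter, this is Schur's bound for Hadamard products. The uniform distribution on the remaining $p_s$ is therefore feasible. Its value is $\bar\tau$, the mean of their $\tau_s$.

For a unit vector $v$,
$$2(1-\langle z,v\rangle)=1-\|z\|_F^2+\|z-v\|_F^2.$$
It follows that $\widetilde{\mathbb E}[\langle z,w\rangle a_s^2]\le\|w\|_F\widetilde{\mathbb E}a_s^2$ for every $w$. In particular, $\widetilde{\mathbb E}a_s^3\le\widetilde{\mathbb E}a_s^2$. For a found index $j$, take $w=p_j-\widehat p_j$ and use the last constraint to get $\widetilde{\mathbb E}a_j^3\le2c_0\widetilde{\mathbb E}a_j^2$.

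Consider the optimizer, and put
$$u=\sum_{s\text{ remaining}}\Big(\frac{1+\epsilon}{S'}-\widetilde{\mathbb E}a_s^3\Big).$$
Every summand is nonnegative, by the constraint on $M$. Since $\sum_s\widetilde{\mathbb E}a_s^2\le1+\epsilon$, we also have $\sum_{j\text{ found}}\widetilde{\mathbb E}a_j^2\le u$. Lemma 5, (4) and the choice of $c_0$ give
$$\bar\tau-\frac{C\epsilon}{\sqrt r}\le\sum_s\tau_s\widetilde{\mathbb E}a_s^3\le(1+\epsilon)\bar\tau-\frac u{2\sqrt r}+\frac u{4\sqrt r}.$$
Thus $u\le C\epsilon$. For some remaining $s$, the unit vector $p=p_s/\|p_s\|_F$ therefore satisfies $M(p,p,p)\ge1-C\epsilon$. As $\|M(p,\cdot,\cdot)\|_F\le1+\epsilon$, we conclude that
$$\|M(p,\cdot,\cdot)-p\otimes p\|_F\le C\sqrt\epsilon. \tag{11}$$

*Some candidate is accurate.* Write $g=g_0p+g^\perp$. Khintchine gives $\|M(g^\perp,\cdot,\cdot)\|\le C'\sqrt L$ with probability at least $1/2$, for an absolute constant $C'$. Independently, $g_0\ge100C'\sqrt L$ with probability $m^{-O(1)}$. On both events, the top eigenvector is proportional to $p+w$, where $w\perp p$ and $\|w\|_F\le0.1$.

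By (11), one power step gives a positive multiple of $p+w'$, where $w'\perp p$ and
$$\|w'\|_F\le2\|w\|_F^2+C\sqrt\epsilon.$$
The final iterate is within $C\sqrt\epsilon$ of $p_s$, and projection onto $\mathcal K$ preserves this bound. For large $C_2$, some trial succeeds with probability at least $1-e^{-m}$.

*The selected candidate is accurate.* The function $\rho$ is 1-Lipschitz, and $\rho(p_s)\ge1-r/m$. So the selected $z\in\mathcal K$ has $\rho(z)\ge1-C\gamma^2$, where $\gamma=\epsilon^{1/4}$.

Write $z=z_++z_-$, where $z_+$ is the approximation defining $\rho$. Then $\|z_-\|_F\le C\gamma$ and
$$\operatorname{tr}z^3\ge\frac{\rho(z)^3}{\sqrt r}-\|z_-\|_F\|z^2\|_F\ge\frac1{2\sqrt r}.$$
Lemma 5, applied to the point mass at $z$, gives an index $t$ with $a_t\ge c$.

Since $\|z-Pa\|_F\le C\epsilon$, (E3) and (4) imply $\|zp_t-a_tp_t^2\|_F\le C\epsilon/\sqrt r$. Put $\widetilde D=D_t-(\operatorname{tr}D_t)I/m\succeq cr^{-1/2}I$, so that $p_tU_{1t}=U_{1t}\widetilde D$. Multiplying on the right by $U_{1t}\widetilde D^{-1}$ gives
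$$\|zU_{1t}-a_tU_{1t}\widetilde D\|_F\le C\epsilon.$$
Thus $z$ is within $C\epsilon$ of the block diagonal matrix $a_t\widetilde D\oplus z'$, where $z'$ is the compression of $z$ to the orthogonal complement of the range of $U_{1t}$.

This block diagonal matrix is within $C\gamma$ of a matrix of rank at most $r$. Suppose its best rank-$r$ approximation keeps $h$ eigenvalues of $z'$. It then discards $h$ eigenvalues of $a_t\widetilde D$, each at least $c/\sqrt r$. Hence $h\le C\gamma^2r$, and
$$\|z'\|_F^2\le C\gamma^2+\sqrt{h\operatorname{tr}z^4}\le C\gamma.$$
It follows that $\|z-a_tp_t\|_F\le C\sqrt\gamma$. Since $a_t>0$ and $\|z\|_F=1-O(\gamma^2)$, we obtain $\|z-p_t\|_F\le C\epsilon^{1/8}$.

The last constraint of $\mathcal K$ shows that $t$ is a new index. This closes the induction, and a union bound over the $S$ rounds completes the proof. ∎

**Proof of Lemma 7.** Fix $s$ and omit it from the notation. Put $E_k=(I-U_kU_k^\top)V_k$, $d_k=\|E_k\|$ and $f_k=\|E_k\|_F/\sqrt r\le d_k$. Initially, $f_k\le1/L$.

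The matrix used to update $V_3$ is $U_3H+N'$, where
$$H=(G\times_1V_1^\top U_1\times_2V_2^\top U_2)_{(3)},\qquad N'=(N\times_1V_1^\top\times_2V_2^\top)_{(3)}.$$
For a unit vector $w$, the matrix $U_1G(\cdot,\cdot,w)U_2^\top$ has Frobenius norm at least $1/(\kappa\sqrt r)$ and operator norm at most $\kappa/r$. Projecting its two sides onto $V_1,V_2$ loses at most $\kappa(f_1+f_2)/\sqrt r$ in Frobenius norm. Thus $\sigma_r(H)\ge c/\sqrt r$ as long as $f_1,f_2=o(1)$.

Expanding $V_k=U_kU_k^\top V_k+E_k$ and using (E4) gives
$$\sqrt r\,\|N'\|\le\epsilon/R+\epsilon(f_1+f_2)+Cf_1d_2. \tag{12}$$
The new basis satisfies $\|(I-V_3V_3^\top)U_3H\|\le2\|N'\|$. So the new $d_3$ is at most $C$ times the right side of (12).

After one round, $d=\max_kd_k\le C/L$. Each later round replaces $d$ by at most $C\epsilon/R+d/2$. This proves the first bound, and (12) then proves the second. ∎

**Proof of Lemma 8.** Define $\theta^*$ by
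$$A^*_{ks}=U_{ks}(V_{ks}^\top U_{ks})^{-1},\qquad H_s^*=\beta[T_s;V_{1s}^\top,V_{2s}^\top,V_{3s}^\top].$$
Then $T_s(\theta^*)=\beta T_s$. Lemma 7 and (E5) give $\theta^*\in\mathcal C$.

Differences of points of $\mathcal C$ lie in the space $\mathcal H$ of directions $h=(\dot H_s,\dot A_{ks})$ with $V_{ks}^\top\dot A_{ks}=0$. Put
$$\|h_s\|^2=\|\dot H_s\|_F^2+\frac1r\sum_k\|\dot A_{ks}\|_F^2,\qquad\|h\|^2=\sum_s\|h_s\|^2,\qquad\mathcal M=\mathcal J\mathcal H.$$
Let $\mathcal J_\theta$ denote the derivative of $T(\cdot)$ at $\theta$.

*The derivative is nearly constant.* We claim that, for $\theta,\theta'\in\mathcal C$,
$$\|(\mathcal J_\theta-\mathcal J_{\theta'})h\|_F\le CR\delta\|h\|=C\sqrt\epsilon\,\|h\|. \tag{13}$$
Each $T_s(\theta)$ is multilinear in four arguments, so the difference telescopes into twelve sums over $s$. In each sum, one argument comes from $h$ and one from $\theta-\theta'$. At least one other argument is a factor of $\theta$ or $\theta'$, say in mode $k$. Unfolding along that mode gives
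$$\Big\|\sum_sW_s\times_kA_{ks}\Big\|_F\le2C_0R\Big(\sum_s\|W_s\|_F^2\Big)^{1/2},$$
where $W_s$ is the product of the remaining arguments.

On $\mathcal C$, factors have norm at most $2$ and core unfoldings have norm at most $C/\sqrt r$. Their differences have norms at most $2\delta$ and $2\delta/\sqrt r$. Thus $\|W_s\|_F\le C\delta\|h_s\|$, which proves (13).

*The derivative is well conditioned.* The $s$-th summand of $\mathcal J_{\theta^*}h$ lies in $\mathcal T_s$. Replacing each $A^*_{ks}$ in it by $V_{ks}$ changes it by at most $C\delta\|h_s\|$. For $h\in\mathcal H$, its four pieces are then orthogonal. The unfoldings of $H_s^*$ have singular values of order $r^{-1/2}$, so the summand has norm of order $\|h_s\|$. By (E5) and (13),
$$c\|h\|\le\|\mathcal Jh\|_F\le C\|h\|\qquad(h\in\mathcal H). \tag{14}$$

*The iteration contracts.* The vector $\mathcal J(\theta^{t+1}-\theta^*)$ is the projection of
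$$Y'-T(\theta^t)-\mathcal J(\theta^*-\theta^t)$$
onto the convex set $\mathcal J(\mathcal C-\theta^*)$. This set lies in $\mathcal M$ and contains zero. Integrating (13) along the segment from $\theta^t$ to $\theta^*$ therefore gives
$$\|\mathcal J(\theta^{t+1}-\theta^*)\|_F\le\|\Pi_{\mathcal M}(Y'-\beta T)\|_F+C\sqrt\epsilon\,\|\theta^t-\theta^*\|.$$
By (14), the last term is at most $\frac12\|\mathcal J(\theta^t-\theta^*)\|_F$. We have $\|\theta^0-\theta^*\|\le C\sqrt S$. The map $T(\cdot)$ is $C$-Lipschitz on $\mathcal C$ by (13) and (14), and each $T_s(\cdot)$ is $C$-Lipschitz by multilinearity. The result follows. ∎

### A.4 Proof of Lemma 9

Colour each edge of $\pi$ by its mode. Any two edges at a vertex lie on a common two-coloured cycle, so a connected diagram has no cut vertex. Its vertices can therefore be ordered so that every vertex except the first and last has both an earlier and a later neighbour (Lempel et al., 1967).

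Contract the cores in this order. The first and last act as a vector and a functional, each of norm $\|G\|_F\le\kappa$. Every other core acts as an unfolding or its transpose, tensored with an identity. By (2),
$$|t_\pi(G)|\le\kappa^2(\kappa/\sqrt r)^{q-2}.$$

For the second bound, represent the squared norm by two copies of $\pi$ joined at their free vertices. Wick's formula sums over at most $(2d)^d$ pairings of the $2d$ covariates. Consider a pairing with $j$ pairs inside each copy. It leaves at most $d-j$ free sample indices, and it contributes a factor $m$ for each closed loop of tensor indices.

At most $2j$ loops stay inside one copy. To see this, contract its internal pairs one at a time. If the two vertices share $h$ edges, contraction creates $h$ loops and $3-h$ new edges. Every affected component that remains contains a new edge, so the number of components grows by at most $2-h$. The number of loops plus components thus grows by at most two per step. It starts at one, and the component of the free vertex survives, which proves the claim.

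Every other loop uses at least two of the $3(q-2j)$ links between the copies. The total number of loops is therefore at most
$$4j+\tfrac32(q-2j)=\tfrac32q+j.$$
The pairing contributes at most $n^dm^{3q/2}(m/n)^j\le n^dm^{3q/2}$. ∎
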